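\documentclass[12pt,a4paper]{article}
\usepackage{fullpage}
\usepackage{amssymb,amsmath,amsthm}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\zero}{\hat{0}}
\newcommand{\one}{\hat{1}}
\newcommand{\EE}{\mathbb{E}}
\DeclareMathOperator{\rk}{rk}

\begin{document}

\title{\bf\Large Bounds of the M\"obius inverse of monotone functions\\ on partition, Dowling and modular lattices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Grabisch and Miranda found the exact bounds of the M\"obius inverse of a monotone normalized function on a Boolean lattice. We extend their theorem to the M\"obius inverse at the top element of any Dowling lattice. A single formula, depending on the order $g$ of the group, gives their bounds for $g=0$ and covers the partition lattices for $g=1$, where binomial coefficients are replaced by numbers of surjections. At an arbitrary element of these lattices, we determine the largest absolute value within a factor $\sqrt6$. We also obtain the exact bounds at all elements of finite modular lattices and of duals of supersolvable geometric lattices.
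\end{abstract}

\noindent{\bf Keywords:} M\"obius inverse, monotone function, partition lattice, Dowling lattice

\noindent AMS Classification: 05, 06, 91

\section{Introduction}
M\"obius inversion is available on every finite partially ordered set \cite{rota}. On the lattice of subsets, it produces the dividends of a cooperative game and the coefficients of a pseudo-Boolean function. On the lattice of partitions, it turns moments into cumulants, and it produces the dividends of the global games of Gilboa and Lehrer \cite{gile}. The function to be inverted is often monotone with values in $[0,1]$, and one may then ask how large its inverse can be.

For subsets the answer is known. Grabisch and Miranda \cite{grmi} proved that, at a set with $n\geqslant2$ elements, the extreme values of the M\"obius inverse of a normalized capacity are the largest and the smallest of the numbers $(-1)^k\binom{n-1}{k}$. For $\{0,1\}$-valued capacities, the bound on the absolute value is the classical bound on the reduced Euler characteristic of a simplicial complex (see Sagan, Yeh and Ziegler \cite{syz}). Bj\"orner and Kalai \cite{bjka} proved it for the sum of the Betti numbers, Dai and Yu \cite{dayu} treated complexes of given dimension and sums over all induced subcomplexes, and Readdy \cite{read} solved the problem for order ideals in the face lattice of the cross-polytope. In the lattices underlying all these results, any two elements of the same rank are exchanged by an automorphism, and this is the property on which the proof in \cite{grmi} rests.

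Partition lattices do not have this symmetry. Moreover, the average of a monotone function over the partitions of rank $r$ need not increase with $r$ (Spencer \cite{spen}; see also \cite{bepi,gms}), and even the Sperner property fails in large rank (Canfield \cite{canf}). Our main result is that, nevertheless, the extreme values of the M\"obius inverse at the top element are attained by functions of the rank alone. We prove this for all Dowling lattices, with a formula containing the theorem of \cite{grmi} as a special case, and we show by an example that it is false for some supersolvable geometric lattices. For the remaining elements of a Dowling lattice we get exact bounds when only one part is nontrivial, and bounds which are sharp up to a factor $\sqrt6$ otherwise. Finally, we give a second extension of the theorem of \cite{grmi}, exact at all elements, to a class which contains all finite modular lattices.

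\section{Preliminaries}
Let $L$ be a finite lattice with bottom $\zero$ and top $\one$. A \textit{normalized capacity} on $L$ is a nondecreasing function $\mu:L\to[0,1]$ with $\mu(\zero)=0$ and $\mu(\one)=1$. Its \textit{M\"obius inverse} is the unique function $m^\mu$ such that $\mu(a)=\sum_{x\leqslant a}m^\mu(x)$ for all $a$. Denoting by $M$ the M\"obius function of $L$, we have
\[
m^\mu(a)=\sum_{x\leqslant a}M(x,a)\mu(x)\qquad(a\in L).
\]
Any normalized capacity $\nu$ on an interval $[\zero,a]$ extends to one on $L$ by $\mu(x)=\nu(x\wedge a)$.

Let $N=\{1,\ldots,n\}$ and let $G$ be a group of finite order $g$. A \textit{labelling} of a nonempty set $B\subseteq N$ is a map $B\to G$, considered up to left multiplication by a constant, so that $B$ has $g^{|B|-1}$ labellings. An element $x$ of the \textit{Dowling lattice} $Q_n=Q_n(G)$ consists of a possibly empty \textit{zero set} $Z(x)\subseteq N$ and a partition of $N\setminus Z(x)$ into labelled \textit{blocks}. We have $x\leqslant y$ if $Z(x)\subseteq Z(y)$ and every block of $x$ lies either in $Z(y)$, or in a block of $y$ whose labelling extends its own. For $g=1$, adding a new point to the zero set identifies $Q_n$ with the lattice $\Pi_{n+1}$ of partitions of $n+1$ points. We also allow $g=0$, meaning that all blocks are singletons. Then $x\mapsto Z(x)$ identifies $Q_n$ with $2^N$.

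The following facts are due to Dowling \cite{dowl}, and are obvious for $g=0$. An element $x$ with $k$ blocks has rank $n-k$, and
\[
M(x,\one)=(-1)^kw_k,\qquad w_k=\prod_{i=0}^{k-1}(1+ig).
\]
The number $S(n,k)$ of elements with $k$ blocks is zero unless $0\leqslant k\leqslant n$, and satisfies
\begin{equation}\label{eq:S}
S(n,k)=S(n-1,k-1)+(1+kg)S(n-1,k),\qquad S(0,0)=1.
\end{equation}
If $a$ has blocks $B_1,\ldots,B_k$, then
\begin{equation}\label{eq:int}
[\zero,a]\cong Q_{|Z(a)|}\times\Pi_{|B_1|}\times\cdots\times\Pi_{|B_k|}.
\end{equation}

We call a block \textit{proper} if it has at least two points. A point $v\in N$ is \textit{free} in $x$ if $\{v\}$ is a block of $x$, and \textit{bound} otherwise. If $v$ is bound, we denote by $x^v$ the element obtained by removing $v$ from its block, or from the zero set, and making it free. It is covered by $x$.

Lastly, we need some facts on sequences. A nonnegative sequence $u$ is \textit{log-concave} if its support is $\{0,\ldots,d\}$ or $\{0,1,\ldots\}$, and $u(c)^2\geqslant u(c-1)u(c+1)$ for all $c$. The convolution $u*u'$ of two log-concave sequences is log-concave \cite{hogg}. If $P,P'$ are probability distributions on the integers and $P'(c)/P(c)$ is nondecreasing in $c$ (the value $+\infty$ being allowed), then $P'$ dominates $P$ stochastically. The next lemma is the discrete form of a theorem of Efron \cite{efro} (see also Harper \cite{harp}). We recall its proof.

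\begin{lemma}\label{lem:efron}
Let $u_0,\ldots,u_j$ be log-concave. Let $\EE_e$ denote expectation for the distribution proportional to $\prod_iu_i(c_i)$ on the vectors $c=(c_0,\ldots,c_j)$ with sum $e$. If $F$ is nondecreasing on the product of the supports, then $\EE_eF\leqslant\EE_{e+1}F$ whenever both sides are defined.
\end{lemma}
\begin{proof}
We construct random vectors $c\leqslant c'$ with the two distributions, by induction on $j$, the case $j=0$ being trivial. Put $b=u_1*\cdots*u_j$. The laws of $c_0$, $c_0'$ and $c_0+1$ at $t$ are proportional to
\[
u_0(t)b(e-t),\qquad u_0(t)b(e+1-t),\qquad u_0(t-1)b(e+1-t).
\]
By log-concavity, the ratio of each law to the preceding one is nondecreasing. Coupling by quantiles therefore gives $c_0\leqslant c_0'\leqslant c_0+1$. If $c_0'=c_0+1$, we take the other coordinates equal. If $c_0'=c_0$, we couple them by the induction hypothesis.
\end{proof}

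\section{Exact bounds of the M\"obius inverse at the top element}
For $0\leqslant k\leqslant n-1$, put
\[
H_k=w_{k+1}S(n-1,k).
\]
For $g=0$ this is $\binom{n-1}{k}$. For $g=1$ it is the number of surjections from a set of $n$ elements onto a set of $k+1$ elements. Our main result is the following.

\begin{theorem}\label{th:main}
Let $n\geqslant2$ and $g\geqslant0$. Every normalized capacity $\mu$ on $Q_n$ satisfies
\[
-\max_{k\text{ odd}}H_k\ \leqslant\ m^\mu(\one)\ \leqslant\ \max_{k\text{ even}}H_k.
\]
Both bounds are attained, since for $0\leqslant k\leqslant n-1$ the normalized capacity
\[
\mu_k(x)=\begin{cases}1,&\text{if $x$ has at most $k$ blocks}\\0,&\text{otherwise}\end{cases}
\]
satisfies $m^{\mu_k}(\one)=(-1)^kH_k$.
\end{theorem}

The case $g=0$ is Theorem~1 of \cite{grmi}. Table~\ref{tab} lists the bounds in small rank.

\begin{table}[htb]
\centering
\begin{tabular}{|ll|rrrrrr|}\hline
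rank $n$&&2&3&4&5&6&7\\\hline
$g=0$ (subsets)&upper&1&1&3&6&10&15\\
&lower&$-1$&$-2$&$-3$&$-4$&$-10$&$-20$\\\hline
$g=1$ (partitions)&upper&1&6&36&150&1800&16800\\
&lower&$-2$&$-6$&$-24$&$-240$&$-1560$&$-15120$\\\hline
$g=2$ (signed partitions)&upper&1&15&135&945&23625&373275\\
&lower&$-3$&$-12$&$-105$&$-1680$&$-17850$&$-374220$\\\hline
\end{tabular}
\caption{Exact bounds of $m^\mu(\one)$ on $Q_n$}
\label{tab}
\end{table}

By the local limit theorem for the number of blocks of an ordered set partition \cite{bend}, both bounds for $\Pi_{n+1}$ are equivalent in absolute value to
\[
\frac{n!}{(\ln2)^n\sqrt{2\pi(1-\ln2)\,n}}\qquad(n\to\infty).
\]

The proof treats the two halves of the lattice differently. We denote by $\bar\mu_r$ the average of $\mu$ over the elements of rank $r$, and we put $W_r=w_{n-r}S(n,n-r)$. In the lower half the averages increase, which is the main difficulty. In the upper half a weaker inequality is sufficient.

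\begin{proposition}\label{prop:low}
For every normalized capacity $\mu$ on $Q_n$ and $0\leqslant 2r<n$, we have $\bar\mu_r\leqslant\bar\mu_{r+1}$.
\end{proposition}

We prove this in Section~\ref{sec:low}.

\begin{lemma}\label{lem:up}
For every normalized capacity $\mu$ on $Q_n$ and $\lfloor n/2\rfloor\leqslant r<n$, we have
\[
W_{r+1}(1-\bar\mu_{r+1})\leqslant W_r(1-\bar\mu_r).
\]
\end{lemma}
\begin{proof}
Put $k=n-r$, so that $k\leqslant r+1$. An element $x$ of rank $r+1$ covers at least $r+1$ elements. Indeed, its rank is $|Z(x)|+\sum_B(|B|-1)$, each point of $Z(x)$ can be made free, and each block $B$ can be split in $2^{|B|-1}-1\geqslant|B|-1$ ways. An element $y$ of rank $r$ is covered by $k+g\binom k2\leqslant k(1+(k-1)g)$ elements. Summing $1-\mu(x)\leqslant1-\mu(y)$ over all covering pairs, we get
\[
(r+1)\sum_{\rk x=r+1}(1-\mu(x))\leqslant k\,(1+(k-1)g)\sum_{\rk y=r}(1-\mu(y)).
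\]
It remains to multiply by $w_{k-1}/(r+1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
By (\ref{eq:S}) we have $w_kS(n,k)=H_{k-1}+H_k$, with $H_{-1}=H_n=0$. Hence
\[
m^{\mu_k}(\one)=\sum_{i=0}^k(-1)^i(H_{i-1}+H_i)=(-1)^kH_k.
\]
It suffices to show that $m^\mu(\one)$ is always a convex combination of these numbers.

Put $\varphi_r=1-\bar\mu_r$ and $h=\lfloor n/2\rfloor$, so that $1\leqslant h\leqslant n-1$. Since $\sum_xM(x,\one)=0$,
\begin{equation}\label{eq:alt}
m^\mu(\one)=\sum_{r=0}^n(-1)^{n-r+1}W_r\varphi_r.
\end{equation}
By Lemma~\ref{lem:up}, the nonnegative numbers $W_r\varphi_r$ are nonincreasing for $r\geqslant h$. Therefore
\[
\sum_{r=h}^n(-1)^{r-h}W_r\varphi_r=W_h\psi_h\quad\text{for some }\psi_h\in[0,\varphi_h].
\]
Put $\psi_r=\varphi_r$ for $r<h$, and $\psi_{h+1}=0$. By Proposition~\ref{prop:low}, $1=\psi_0\geqslant\psi_1\geqslant\cdots\geqslant\psi_{h+1}=0$. Summation by parts gives
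\[
m^\mu(\one)=\sum_{r=0}^h(-1)^{n-r+1}W_r\psi_r=\sum_{t=0}^h(\psi_t-\psi_{t+1})\sum_{r=0}^t(-1)^{n-r+1}W_r.
\]
By (\ref{eq:alt}) applied to $\mu_{n-1-t}$, the inner sum is $m^{\mu_{n-1-t}}(\one)$, as required.
\end{proof}

\begin{remark}
Functions of the rank are not extremal in all geometric lattices, even supersolvable ones. Consider the chordal graph formed by $p$ copies of $K_4$ sharing an edge $vv'$, and the lattice of partitions of its vertices into connected blocks, which has rank $2p+1$. In one copy of $K_4$ there are $1$, $5$ and $4$ partitions separating $v$ from $v'$ with respectively $4$, $3$ and $2$ blocks, and they contribute factors $6$, $2$ and $1$ to $|M(x,\one)|$. For the partitions joining $v$ and $v'$, with $3$, $2$ and $1$ blocks, the numbers are $1,3,1$ and the factors are $2,1,1$. Thus the sums of $|M(x,\one)|t^{\rk x}$ over the separating and the joining elements are $(1+t)A(t)$ and $(1+t)B(t)$, where
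\[
A(t)=(1+t)^{p-1}(6+4t)^p,\qquad B(t)=t(1+t)^{p-1}(2+t)^p.
\]
Denote their coefficients by $A_i,B_i$. For even $0\leqslant i'\leqslant i\leqslant2p$, let $\mu$ be $1$ on the separating elements of rank greater than $i$ and on the joining elements of rank greater than $i'$, and $0$ elsewhere. This is a normalized capacity, and $m^\mu(\one)=A_i+B_{i'}$. The best value for functions of the rank is obtained with $i=i'$. But by concentration of binomial distributions, the even indices maximizing $A_i$ are $(\frac9{10}+o(1))p$, while those maximizing $B_{i'}$ are $(\frac56+o(1))p$. Hence for large $p$, some pair $i'<i$ gives a strictly larger value.
\end{remark}

\section{Monotonicity of the averages in the lower half}\label{sec:low}
Proposition~\ref{prop:low} is equivalent to the normalized matching property between the ranks $r$ and $r+1$. Ordinary matchings in the lower half of the partition lattice go back to Kung \cite{kung}. We split each rank according to the number of proper blocks, compare the resulting classes in two different ways, and show that a suitable mixture of the two comparisons has the right marginals.

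\begin{proof}[Proof of Proposition~\ref{prop:low}]
For $g=0$ it suffices to sum $\mu(y)\leqslant\mu(x)$ over the covering pairs, so we assume $g\geqslant1$. Let $C(r,j)$ be the set of elements of rank $r$ with $j$ proper blocks. Such an element has $r+j$ bound points and
\[
s_j=n-r-j
\]
free points. Since $2r<n$, both $C(r,j)$ and $C(r+1,j)$ are nonempty for $0\leqslant j\leqslant r$, and $s_j\geqslant1$. The only other class in these two ranks is $C(r+1,r+1)$, which may be empty.

Let $q_j$ be the proportion of $C(r,j)$ in rank $r$, and $p_j$ the proportion of $C(r+1,j)$ in rank $r+1$. Let $Y_j$ and $X_j$ be the averages of $\mu$ on $C(r,j)$ and $C(r+1,j)$, taken to be $0$ on an empty class. Let $\kappa$ be the number of elements of rank $r$ divided by the number of elements of rank $r+1$, and put
\[
D_j=\sum_{i=0}^j(q_i-p_i)\qquad(0\leqslant j\leqslant r).
\]
We must show that $\sum_jp_jX_j\geqslant\sum_jq_jY_j$.

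\medskip\noindent\textit{Step 1: comparison with a fixed number of proper blocks.} Fix $j\leqslant r$, and consider the positive log-concave sequences
\[
u_0(t)=\frac1{t!},\qquad u_1(t)=u_2(t)=\cdots=u(t)=\frac{g^{t+1}}{(t+2)!}\qquad(t\geqslant0).
\]
For $c=(c_0,\ldots,c_j)$ with sum $|c|\leqslant n-2j$, let $\Omega(c)$ be the set of elements with $j$ proper blocks, together with a numbering of these blocks, such that the zero set has $c_0$ points and the $i$th proper block has $c_i+2$ points. These elements have rank $j+|c|$, and
\[
|\Omega(c)|=\frac{n!}{(n-2j-|c|)!}\prod_{i=0}^ju_i(c_i).
\]
Each element of $C(r,j)$ occurs $j!$ times in the sets $\Omega(c)$ with $|c|=r-j$. Hence
\begin{equation}\label{eq:count}
|C(r,j)|=\frac{n!}{j!\,(n-r-j)!}\,a_j(r-j),\qquad a_j=u_0*\cdots*u_j,
\end{equation}
and the same holds with $r+1$ in place of $r$.

Let $F(c)$ be the average of $\mu$ on $\Omega(c)$, and put $F(c)=1$ if $|c|>n-2j$. Suppose that $c'$ is obtained from $c$ by adding $1$ to $c_i$, and that $|c'|\leqslant n-2j$. Moving a free point into the zero set (if $i=0$), or into the $i$th proper block with any label, defines a biregular bipartite graph from $\Omega(c)$ to $\Omega(c')$, along whose edges $\mu$ does not decrease. Hence $F$ is nondecreasing, and Lemma~\ref{lem:efron} gives
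\begin{equation}\label{eq:first}
X_j\geqslant Y_j\qquad(0\leqslant j\leqslant r).
\end{equation}

\medskip\noindent\textit{Step 2: comparison by freeing a point.} Let $y\in C(r,j)$. A pair $(x,v)$ with $x^v=y$ is obtained by moving a free point $v$ of $y$ into the zero set, into a proper block, or into another singleton block. Thus there are $s_j(1+gj)$ such pairs with $x\in C(r+1,j)$, and $gs_j(s_j-1)$ with $x\in C(r+1,j+1)$. For $0\leqslant j\leqslant r$ put
\[
\alpha_j=\kappa q_j\frac{s_j(1+gj)}{r+j+1},\qquad\beta_j=\kappa q_j\frac{gs_j(s_j-1)}{r+j+2},
\]
and let $\alpha_{r+1}=\beta_{-1}=0$. Each $x\in C(r+1,j)$ has $r+j+1$ bound points. Counting the pairs $(x,v)$ with $x\in C(r+1,j)$, and then summing $\mu(x)\geqslant\mu(x^v)$ over them, we obtain
\begin{equation}\label{eq:second}
p_j=\alpha_j+\beta_{j-1},\qquad p_jX_j\geqslant\alpha_jY_j+\beta_{j-1}Y_{j-1}\qquad(0\leqslant j\leqslant r+1).
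\end{equation}

\medskip\noindent\textit{Step 3: $D_j\leqslant\beta_j$.} The nonnegative numbers $1+gj$ and $g(s_j-1)$ have sum $\gamma=1+g(n-r-1)$, which does not depend on $j$. Hence
\[
\frac{\gamma}{r+j+2}\leqslant\frac{\alpha_j+\beta_j}{\kappa q_js_j}\leqslant\frac{\gamma}{r+j+1}.
\]
As $s_j$ decreases, it follows that $(\alpha_j+\beta_j)/q_j$ is nonincreasing in $j$. By (\ref{eq:second}), the numbers $\alpha_j+\beta_j$, $0\leqslant j\leqslant r$, have sum $1$. Consequently
\[
\sum_{i\leqslant j}q_i\leqslant\sum_{i\leqslant j}(\alpha_i+\beta_i)=\sum_{i\leqslant j}p_i+\beta_j.
\]

\medskip\noindent\textit{Step 4: $D_j\geqslant0$.} Since $\sum_{i\leqslant r}p_i\leqslant1=\sum_{i\leqslant r}q_i$, it suffices to show that $p_j/q_j$ is nondecreasing for $0\leqslant j\leqslant r$. Writing $e=r-j$, we get from (\ref{eq:count})
\[
\frac{p_j}{q_j}=\kappa\,\frac{n-r-j}{r-j+1}\,\Psi_j,\qquad\Psi_j=\frac{(e+1)a_j(e+1)}{a_j(e)}.
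\]
The middle factor equals $1+(n-2r-1)/(r-j+1)$, which is nondecreasing in $j$ because $2r<n$. We show that $\Psi_j$ is nondecreasing too.

Let $\EE^{(j)}$ refer to the distribution proportional to $\prod_iu_i(c_i)$ on the vectors $(c_0,\ldots,c_j)$ with sum $e=r-j$. In the sum defining $(e+1)a_j(e+1)$, write $e+1$ as the sum of the coordinates, and lower by one the selected coordinate. This gives
\[
\Psi_j=\EE^{(j)}\sum_{i=0}^j\frac{(c_i+1)u_i(c_i+1)}{u_i(c_i)}=1+g\,\EE^{(j)}\sum_{i=1}^j\frac{c_i+1}{c_i+3}.
\]
In particular $\Psi_0=1\leqslant\Psi_1$. For $j\geqslant1$, the variables $c_1,\ldots,c_j$ have the same law, and $\sum_{i\geqslant1}(c_i+1)=r-c_0$. Therefore
\begin{equation}\label{eq:psi}
\Psi_j=1+g\,\big(r-\EE^{(j)}c_0\big)\,\frac{\EE^{(j)}\big[(c_1+1)/(c_1+3)\big]}{\EE^{(j)}[c_1+1]}.
\end{equation}
Fix $1\leqslant j<r$ and $i\in\{0,1\}$. Let $b$ be the convolution of $u_0,\ldots,u_j$ with $u_i$ omitted. It is log-concave, positive on the nonnegative integers, and zero elsewhere. The law of $c_i$ at $t\in\{0,\ldots,e\}$ is proportional to $u_i(t)b(e-t)$ under $\EE^{(j)}$, and to $u_i(t)(b*u)(e-1-t)$ under $\EE^{(j+1)}$. The ratio of the second law to the first is proportional to
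\[
\sum_{l\geqslant0}u(l)\frac{b(e-t-1-l)}{b(e-t)},
\]
and each term is nonincreasing in $t$ by log-concavity of $b$. Taking $i=0$, we get $\EE^{(j+1)}c_0\leqslant\EE^{(j)}c_0$. For $i=1$, the ratio remains nonincreasing when both laws are reweighted by $t+1$. The fraction in (\ref{eq:psi}) is the mean of the decreasing function $1/(t+3)$ under the reweighted law, so it does not decrease from $j$ to $j+1$. Thus both nonnegative factors in (\ref{eq:psi}) are nondecreasing, and $\Psi_j\leqslant\Psi_{j+1}$.

\medskip\noindent\textit{Step 5: conclusion.} For $1\leqslant j\leqslant r$, the inequality
\[
p_jX_j\geqslant p_jY_j+\theta\,(Y_{j-1}-Y_j)
\]
holds for $\theta=0$ by (\ref{eq:first}), and for $\theta=\beta_{j-1}$ by (\ref{eq:second}). By Steps 3 and 4, it holds for $\theta=D_{j-1}$. Moreover $p_0X_0\geqslant p_0Y_0$, and since $D_r=p_{r+1}=\beta_r$, (\ref{eq:second}) gives $p_{r+1}X_{r+1}\geqslant D_rY_r$. Adding these inequalities, with $D_{-1}=0$, we find
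\[
\sum_{j=0}^{r+1}p_jX_j\geqslant\sum_{j=0}^r(p_j+D_j-D_{j-1})Y_j=\sum_{j=0}^rq_jY_j.\qedhere
\]
\end{proof}

\section{Bounds at the other elements of a Dowling lattice}
Theorem~\ref{th:main} applies directly when the product (\ref{eq:int}) has only one nontrivial factor.

\begin{corollary}
Let $a\in Q_n$ have rank $\rho\geqslant2$. If $a$ has no proper block, the exact bounds of $m^\mu(a)$ are those of Theorem~\ref{th:main} with $n$ replaced by $\rho$. If $a$ has one proper block and an empty zero set, they are those of Theorem~\ref{th:main} with $n$ replaced by $\rho$ and $g$ by $1$.
\end{corollary}
\begin{proof}
The restriction of $\mu$ to $[\zero,a]$ is $\mu(a)$ times a normalized capacity, and the two bounds have opposite signs, so they remain valid. They are attained because normalized capacities on $[\zero,a]$ extend to $Q_n$.
\end{proof}

With several nontrivial factors we do not obtain the exact bounds. The next result determines the largest absolute value within a factor $\sqrt6$.

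\begin{proposition}
Let $g\geqslant1$, let $a\in Q_n$ have rank $\rho\geqslant1$, and put $T=\sum_{x\leqslant a}|M(x,a)|$. Then, the maximum being taken over all normalized capacities,
\[
\frac{T}{\sqrt{12\rho}}\leqslant\max_\mu|m^\mu(a)|\leqslant\frac{T}{\sqrt{2\rho}}.
\]
\end{proposition}
\begin{proof}
By (\ref{eq:int}), we may view $[\zero,a]$ as a product of Dowling lattices, each with its own value of $g$, on disjoint sets having $\rho$ points in all. Put $w(x)=|M(x,a)|$. Let $v$ be a point which is free in $y$, and suppose that $y$ has $k$ blocks in the factor containing $v$. There are $1+(k-1)g$ elements $x$ with $x^v=y$, and each has $M(x,a)=-M(y,a)/(1+(k-1)g)$. Put $\varepsilon_v(x)=1$ if $v$ is bound in $x$, and $-1$ otherwise. It follows that for every function $\xi$ on $[\zero,a]$,
\begin{align}
\sum_xM(x,a)\xi(x)&=\sum_{x:\,v\text{ bound}}M(x,a)\big(\xi(x)-\xi(x^v)\big),\label{eq:v1}\\
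\sum_xw(x)\varepsilon_v(x)\xi(x)&=\sum_{x:\,v\text{ bound}}w(x)\big(\xi(x)-\xi(x^v)\big).\label{eq:v2}
\end{align}
Let $d=\sum_v\varepsilon_v$. Taking $\xi=1$ in (\ref{eq:v2}) shows that the elements in which $v$ is bound have total weight $T/2$, and that $\sum_xw(x)d(x)=0$. Taking $\xi=d$, using $d(x)-d(x^v)\leqslant4$ and summing over $v$, we get $\sum_xw(x)d(x)^2\leqslant2\rho T$. For $\xi=\mu$, the absolute value of (\ref{eq:v1}) is at most (\ref{eq:v2}). Averaging over $v$ and using the Cauchy--Schwarz inequality,
\[
|m^\mu(a)|\leqslant\frac1\rho\sum_xw(x)d(x)\Big(\mu(x)-\frac12\Big)\leqslant\frac{T\sqrt{2\rho}}{2\rho}=\frac T{\sqrt{2\rho}}.
\]

For the lower bound, let $P(t)=\sum_xw(x)t^{\rho-\rk x}$. It is a product of polynomials of the form $P_l(t)=\sum_kw_kS(l,k)t^k$, and (\ref{eq:S}) gives $P_l=(1+t)(P_{l-1}+gtP_{l-1}')$. By induction and Rolle's theorem, applied to $|t|^{1/g}P_{l-1}(t)$ on $(-\infty,0]$, all roots of $P_l$ are real and negative. Hence the coefficients of $P(t)/(1+t)$, divided by their sum $T/2$, form the law of a sum of $\rho-1$ independent Bernoulli variables. Let $\lambda$ be the largest of these probabilities, attained at $k$. Adding an independent uniform variable on $[0,1]$ gives a variable with variance at most $\rho/4$ and density at most $\lambda$. A density bounded by $\lambda$ has variance at least $1/(12\lambda^2)$, so $\lambda\geqslant1/\sqrt{3\rho}$. Finally, the indicator of $\{x:\rk(x\wedge a)\geqslant\rho-k\}$ is a normalized capacity whose M\"obius inverse at $a$ is $(-1)^k\lambda T/2$.
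\end{proof}

\section{Exact bounds for modular and dually supersolvable lattices}
A geometric lattice $K$ of rank $\rho$ is \textit{supersolvable} \cite{stan} if it has a maximal chain $\zero=z_0<\cdots<z_\rho=\one$ such that $\rk(x\vee z_i)+\rk(x\wedge z_i)=\rk x+i$ for all $x$ and $i$. Let $A_i$ be the set of atoms which are below $z_i$ but not below $z_{i-1}$. The numbers $e_i=|A_i|$ are the \textit{exponents} of $K$, and $e_1=1$. We denote by $\sigma_k$ the $k$th elementary symmetric polynomial.

For an element $a\neq\zero$ of a finite lattice $L$, let $a_*$ be the meet of the elements covered by $a$. If $a$ covers only one element, then $m^\mu(a)=\mu(a)-\mu(a_*)$ and the bounds are obvious, so we leave this case aside.

\begin{theorem}\label{th:ss}
Suppose that the dual of $[a_*,a]$ is a supersolvable geometric lattice of rank $\rho\geqslant2$, with exponents $1,e_2,\ldots,e_\rho$. Then every normalized capacity $\mu$ on $L$ satisfies
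\[
-\max_{k\text{ odd}}\sigma_k(e_2,\ldots,e_\rho)\ \leqslant\ m^\mu(a)\ \leqslant\ \max_{k\text{ even}}\sigma_k(e_2,\ldots,e_\rho),
\]
and both bounds are attained.
\end{theorem}

The proof combines the factorization of the broken circuit complex, due to Bj\"orner and Ziegler \cite{bjzi}, with Lemma~\ref{lem:efron}. For the partition lattice, this use of Efron's theorem appears in Goldschmidt, Martin and Span\`o \cite{gms}, in a study of random permutations.

\begin{proof}
Let $K$ be the dual of $[a_*,a]$. Since $M(x,a)=0$ for $x<a$ unless $x$ is a meet of elements covered by $a$ \cite{rota}, we have $m^\mu(a)=\sum_{x\in K}M_K(\zero,x)\mu(x)$. We work in $K$, on which $\mu$ is nonincreasing.

Call a set $U$ of atoms a \textit{transversal} if it meets each $A_i$ at most once. Its join has rank $|U|$, since an atom of $A_i$ is not below the join of atoms from $A_1,\ldots,A_{i-1}$. For $x\in K$, summing over transversals,
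\[
\sum_{U:\,\bigvee U\leqslant x}(-1)^{|U|}=\prod_{i=1}^\rho\big(1-|A_i\cap[\zero,x]|\big).
\]
If $x\neq\zero$ and $i$ is the first index with $x\wedge z_i\neq\zero$, the rank identity for $x\wedge z_i$ and $z_{i-1}$ shows that $x\wedge z_i$ is an atom, so the $i$th factor vanishes. Hence $M_K(\zero,x)=\sum_{U:\bigvee U=x}(-1)^{|U|}$. Denoting by $F_k$ the average of $\mu(\bigvee U)$ over the transversals of size $k$, and using $e_1=1$, we obtain
\begin{equation}\label{eq:ss}
m^\mu(a)=\sum_{k=0}^\rho(-1)^k\sigma_k(e_1,\ldots,e_\rho)F_k=\sum_{k=0}^{\rho-1}(-1)^k\sigma_k(e_2,\ldots,e_\rho)(F_k-F_{k+1}).
\end{equation}
For $c\in\{0,1\}^\rho$, the average of $\mu(\bigvee U)$ over the $\prod_ie_i^{c_i}$ transversals with $|U\cap A_i|=c_i$ for all $i$ is nonincreasing in $c$. Lemma~\ref{lem:efron}, applied to the sequences $(1,e_i)$, gives $1\geqslant F_0\geqslant\cdots\geqslant F_\rho\geqslant0$, and the bounds follow from (\ref{eq:ss}).

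For $0\leqslant k<\rho$, let $\mu$ be the indicator of the upset of $L$ generated by the elements having rank at most $k$ in $K$. It is a normalized capacity with $F_k=1$ and $F_{k+1}=0$, so that $m^\mu(a)=(-1)^k\sigma_k(e_2,\ldots,e_\rho)$.
\end{proof}

\begin{corollary}
Theorem~\ref{th:ss} gives the exact bounds at every element covering at least two elements, when $L$ is a finite modular lattice or the dual of a supersolvable geometric lattice.
\end{corollary}
\begin{proof}
In the first case $[a_*,a]$ is a modular lattice whose bottom is a meet of coatoms. It is therefore complemented, so its dual is a modular geometric lattice, in which any maximal chain can be used. In the second case, it suffices to recall that intervals of supersolvable geometric lattices are supersolvable and geometric \cite{stan}.
\end{proof}

For distributive lattices all exponents are $1$, and we recover the binomial bounds of \cite{grmi}. At a subspace of dimension $\rho$ in the lattice of subspaces of $\mathbb F_q^n$, the exponents are $1,q,\ldots,q^{\rho-1}$. At a partition with $\rho+1$ blocks in the dual of a partition lattice, they are $1,2,\ldots,\rho$.

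Lastly, Theorem~\ref{th:ss} gives exact bounds for subfamilies of ordinary capacities, such as the capacities on the edges of a chordal graph which depend only on the connected components formed by the edges.

\begin{corollary}
Let $N$ be the set of atoms of a supersolvable geometric lattice $K$ with exponents $1,e_2,\ldots,e_\rho$, where $\rho\geqslant2$. Among the normalized capacities $\mu$ on $2^N$ such that $\mu(B)$ depends only on $\bigvee B$, the exact bounds of $(-1)^{|N|-1}m^\mu(N)$ are those of Theorem~\ref{th:ss}.
\end{corollary}
\begin{proof}
These capacities are the functions $\mu(B)=1-\nu(\bigvee B)$, where $\nu$ is a normalized capacity on the dual of $K$. By the crosscut theorem \cite{rota}, $M_K(\zero,x)=\sum_{B:\bigvee B=x}(-1)^{|B|}$. Hence $(-1)^{|N|-1}m^\mu(N)=\sum_xM_K(\zero,x)\nu(x)$, which is the M\"obius inverse of $\nu$ at the top element of the dual of $K$.
\end{proof}

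\end{document}
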